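# Does tree complexity overfit? Cost guarantees for decision trees on unseen objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized impurity reduction builds a decision tree whose expected cost on its $n$ training objects is within $O(\log n)$ of optimal. We ask what the tree costs on new objects. Suppose there are $m$ binary tests with costs in $[1,\kappa]$. We prove that every tree with no empty leaf, however large, costs at most $O(\sqrt{\kappa\log m})$ times more on the population than on the sample, and that this is tight. For regularized impurity reduction the statistical and computational losses add, giving a ratio of $O(\log n+\sqrt{\kappa\log m\log\log m})$. The square root cannot be avoided: we determine, up to a constant factor, the best ratio of any learner that fits its training data. It is $\Theta(\sqrt{\log m/\log\log m})$ for unit costs over a wide range of $m$, and it reaches $\Theta(n)$ with polynomially many tests of polynomial cost. Evaluating the regularizer on unlabeled objects restores the logarithmic guarantee, using a nearly optimal number of them.

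## 1 Introduction

A shallow decision tree is cheap to evaluate and gives short explanations. Zhang and Gionis (2022) showed how to obtain such trees from the impurity functions of C4.5 and CART. They add two regularizing terms to the splitting criterion and prove a logarithmic approximation guarantee on the expected cost. The expectation is over the distribution given to the algorithm, which in a learning task is the training sample.

Once the tree is deployed, other objects pay that cost. Consider a tree that applies $n-2$ unit-cost tests, each recognizing a single training object, and then separates the last two objects with a test of cost $n^2$. Its average training cost is $O(n)$. A new object is recognized by none of the cheap tests and pays more than $n^2$. So cost can overfit, just as accuracy can.

In this paper we ask *how much of the complexity guarantee survives on unseen objects*. Standard generalization bounds do not settle this, because a fully grown tree may have as many leaves as there are training objects. We make the following contributions.

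- We bound the population cost of every tree in terms of its training cost. The bound does not involve the size of the tree or of the sample.
- We show that regularized impurity reduction pays the sum of a computational and a statistical loss, rather than their product. Unlabeled data removes the statistical loss.
- We determine the optimal ratio over all learners, efficient or not, up to a constant factor.

Section 2 reviews related work. Sections 3 and 4 define the problem and the algorithm. Section 5 states and proves the results, and Section 6 concludes.

## 2 Related work

**Identification.** Logarithmic approximations for expected cost are known for entity identification (Gupta et al., 2017), group identification (Cicalese et al., 2014) and adaptive submodular ranking (Navidi et al., 2020). Zhuo and Nagarajan (2025) and Szyfelbein (2026) give simpler algorithms for entity identification. Like Zhang and Gionis, these works take the distribution as input. Our Lemma 8 adapts the heavy-path argument of this literature.

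**Budgeted prediction.** Nan et al. (2015) bound the worst-case cost of greedy trees. Worst-case cost carries over to new objects automatically, whereas expected cost does not. Wang et al. (2015) prove convergence for cost-sensitive systems of fixed architecture. Our trees and benchmarks have no size restriction.

**Generalization of trees.** Error bounds for trees usually depend on their size (Blumer et al., 1987; Leboeuf et al., 2020). Lemma 5 is a standard bound of this kind. Applying such a bound only to a top fragment of the tree is an idea used for classification error by Mansour and McAllester (2000).

**Covering from samples.** Grandoni et al. (2013) and Gupta et al. (2023) study set cover with random elements. There the objective is the total cost of the sets bought, and the ratios are logarithmic for arbitrary costs. In our problem a polynomial dependence on the cost range is necessary. Our optimal learner uses multiplicative weights (Littlestone and Warmuth, 1994) with the standard online-to-batch conversion, and it samples from the weights in the spirit of Gupta et al. (2021).

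## 3 Problem definition

Let $\Omega$ be a finite set of objects, each with a class. There are at most $m$ binary tests on $\Omega$, where $m\ge2$, and test $d$ has cost $c(d)\in[1,\kappa]$. Any two objects of different classes are separated by some test.

We identify a tree node $v$ with the set of objects that reach it. We write $c_v$ for the cost of its test, and $H(v)$ for its *height*, the largest cost of a path from $v$ to a leaf. Object $x$ pays $c(T,x)$ in tree $T$.

A sample $x_1,\dots,x_N$ is drawn independently from an unknown distribution $P$, and the first $n\ge3$ objects are labeled. Repeated draws count separately. The ordinary supervised setting is $N=n$. Let $N_A$ be the number of sample objects in a set $A$, and define
$$c_P(T)=\mathbb E_{x\sim P}\,c(T,x),\qquad \hat c(T)=\frac1N\sum_i c(T,x_i).$$

We use the stopping rule of *non-overfitting group identification* (NGI), the problem introduced by Zhang and Gionis. Given $\theta\in[0,1]$, let $\sigma=\max\{1,\lfloor\theta n\rfloor\}$. A tree is *feasible* if, in every leaf, the labeled objects are homogeneous (of one class) or number at most $\sigma$.

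**Problem 1 (Out-of-sample NGI).** Given the tests, their costs, $\theta$ and the sample, return a feasible tree $T$ with $c_P(T)$ as small as possible.

We use two benchmarks. Give every sample object weight $n/N$, and every labeled object an additional weight $1$, so that the total weight is $2n$. Let $\mathrm{OPT}_S$ be the least weighted average cost of a feasible tree. For $N=n$ this is the NGI optimum of the training set. Let $\mathrm{OPT}_P$ be the least $c_P(T)$ over trees whose leaves are homogeneous on the support of $P$. Such trees are always feasible, so $\mathbb E\,\mathrm{OPT}_S\le\mathrm{OPT}_P$.

## 4 Algorithm

For a node $v$, let $\omega(v)$ be its sample weight and $a(v)\le\omega(v)$ its number of labeled objects. Let $\pi(v)$ count the pairs of labeled objects in $v$ with different classes. Set
$$\alpha(v)=\max\{a(v)-\sigma,0\},\qquad \Gamma(v)=\alpha(v)\pi(v).$$
Let $h(v)\in[0,h_{\max}]$ be a concave impurity function of the class distribution of the labeled objects in $v$, with $h(v)=0$ if there are none.

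The algorithm makes $v$ a leaf if $\Gamma(v)=0$. Otherwise, for each test $d$, with children $v_0$ and $v_1$, it computes
$$b=1-\max_j\frac{\omega(v_j)}{\omega(v)},\qquad e=1-\sum_j\frac{\omega(v_j)}{\omega(v)}\frac{\Gamma(v_j)}{\Gamma(v)},\qquad g=h(v)-\sum_j\frac{a(v_j)}{a(v)}h(v_j).$$
All three terms are non-negative. The algorithm selects a test that maximizes $z/c(d)$, where $z=b+e+\lambda g$ and $\lambda\ge0$, and recurses. We write $T_A$ for its output and $z_v$ for the value of $z$ at the test selected in $v$.

When $N=n$ and $\theta n$ is an integer, this is the algorithm of Zhang and Gionis, with each draw treated as an object of probability $1/n$. The terms $b,e,g$ are their balance, efficiency and discrimination terms, divided by the probability of the node. When $N>n$, the unlabeled objects enter only through the weights in the two regularizing terms. The running time is polynomial in $N$ and $m$.

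## 5 Approximation guarantee

Fix $\delta\in(0,1)$ and let $L=\ln(18m/\delta)$. The first result uses no labels and applies to every induction algorithm.

**Theorem 1.** *With probability at least $1-\delta$, for every $s\ge1$, every tree $T$ with at least $s$ sample objects in each leaf satisfies*
$$c_P(T)\le\left(1+8\sqrt{\kappa L/s}\right)\hat c(T).$$

Combining Theorem 1 with the training guarantee would multiply the two losses. The next theorem shows that they only add.

**Theorem 2.** *Let $L'=Ln/N$. With probability at least $1-\delta$,*
$$c_P(T_A)\le C\left(\ln n+\sqrt{\kappa L'\ln(2+L')}\right)\mathrm{OPT}_S,$$
*where $C$ depends only on $\lambda h_{\max}$.*

**Corollary 3.** *Let $\delta$ and $\lambda h_{\max}$ be constants. Suppose either that $\kappa=O(1)$ and $m=n^{O(1)}$, or that $N\ge\kappa n\ln m$. Then $c_P(T_A)=O(\log n)\,\mathrm{OPT}_P$ with probability at least $1-2\delta$.*

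*Proof.* In both cases the square root in Theorem 2 is $O(\log n)$. By Markov's inequality, $\mathrm{OPT}_S\le\mathrm{OPT}_P/\delta$ with probability at least $1-\delta$. ∎

To describe the best possible ratio, define
$$K=\kappa\,\frac nN\ln m,\qquad R^*=\min\left\{1+\sqrt{\frac{K}{\ln(2+K)}},\ \sqrt{\kappa n},\ n\right\}.$$

**Theorem 4.**

*(a) There is a randomized learner, not necessarily efficient, that always returns a feasible tree $T$ and satisfies $\mathbb E\,c_P(T)=O(R^*)\,\mathrm{OPT}_P$.*

*(b) Let $m\ge(\kappa n)^4$ and $\theta\le1/R^*$. There is an instance on which every learner that returns feasible trees has, for some $P$, cost $c_P(T)=\Omega(R^*)\,\mathrm{OPT}_P$ with probability at least $2/3$.*

Take $N=n$ and $\theta=0$. With unit costs and $n^4\le m\le e^n$, the optimal ratio is $\Theta(\sqrt{\log m/\log\log m})$. With $\kappa=n^2$ and $m=n^{12}$ it is $\Theta(n)$, although $O(\log n)$ is achievable on the training set.

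When the first term attains the minimum in $R^*$, the statistical term in Theorem 2 is optimal up to a factor $O(\log(2+K))$, for constant $\delta$. Under the hypotheses of part (b), a ratio of $O(\log n)$ also requires $N=\Omega(\kappa n\log m/(\log^2n\log\log n))$. This nearly matches Corollary 3.

### 5.1 Proof of Theorem 1

We apply concentration only near the root, and bound each remaining subtree by its height. This is affordable because a tall subtree must already be expensive on the sample.

**Lemma 5.** *With probability at least $1-\delta$, the following holds for every tree with $u$ internal nodes, every union $A$ of its leaves, and every $\varepsilon\in(0,1]$:*
$$NP(A)\le(1+\varepsilon)N_A+3uL/\varepsilon.$$

*Proof.* The case $u=0$ is trivial. For $u\ge1$ there are at most $(9m)^u$ such sets: each internal node specifies a test, and whether each child is internal, a leaf in $A$, or a leaf outside $A$.

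Write $\mu=NP(A)$. By the Chernoff bound, $N_A<\mu-\sqrt{2\mu uL}$ has probability at most $e^{-uL}$, and $\sum_{u\ge1}(9m)^ue^{-uL}\le\delta$. If none of these events occurs, solving for $\mu$ gives $\mu\le N_A+\sqrt{2N_AuL}+2uL$. Finally, $\sqrt{2N_AuL}\le\varepsilon N_A+uL/(2\varepsilon)$. ∎

A *top* of a tree is a set $U$ of internal nodes that is closed under taking ancestors. Its *frontier* $F$ consists of the nodes outside $U$ whose parent is in $U$, or of the root if $U$ is empty. The frontier partitions $\Omega$. The top *defined by* a condition is the largest top whose nodes all satisfy it.

**Lemma 6.** *On the event of Lemma 5, for every tree $T$, top $U$ and $\varepsilon\in(0,1]$,*
$$Nc_P(T)\le(1+\varepsilon)\Big(\sum_{v\in U}N_vc_v+\sum_{v\in F}N_vH(v)\Big)+\frac{3L}{\varepsilon}\sum_{v\in U}H(v).$$

*Proof.* Let $t_v$ be the cost of reaching $v$. For $x\in v\in F$, put $f(x)=t_v+H(v)\ge c(T,x)$. The expression in parentheses equals $\sum_if(x_i)$.

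On a node $v\in U$, the function $f$ takes values in $[t_v,t_v+H(v)]$. Hence $\{f>\tau\}$ is a union of leaves of the tree whose internal nodes form the top
$$U_\tau=\{v\in U:t_v\le\tau<t_v+H(v)\}.$$
Apply Lemma 5 to $\{f>\tau\}$ and integrate over $\tau\ge0$, using $\int|U_\tau|\,d\tau=\sum_{v\in U}H(v)$. ∎

**Lemma 7.** *Suppose that each leaf of a tree holds at least $s$ objects of a sample. Let $W(v)$ be the total cost that these objects pay from $v$ downward. Then $N_v\ge sH(v)/\kappa$ and $W(v)\ge sH(v)^2/(2\kappa)$.*

*Proof.* Let $c_1,\dots,c_r$ be the costs along a most expensive path from $v$. The $i$-th node of this path has at least $r-i+1$ leaves below it, so it holds at least $(s/\kappa)\sum_{j\ge i}c_j$ objects. The case $i=1$ is the first claim. For the second,
$$W(v)\ge\frac s\kappa\sum_ic_i\sum_{j\ge i}c_j\ge\frac{sH(v)^2}{2\kappa}.\qquad∎$$

*Proof of Theorem 1.* Let $\beta=\sqrt{\kappa L/s}$ and $W=N\hat c(T)$. Since costs are at least $1$, the sum of $N_v$ over internal nodes is at most $W$.

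If $\beta\le1$, let $U$ contain all internal nodes and take $\varepsilon=\beta$. Lemmas 6 and 7 give $Nc_P(T)\le(1+\beta)W+3\beta W$.

If $\beta>1$, take $\varepsilon=1$ and $\rho=\sqrt{Ls/\kappa}$, and let $U$ be defined by $N_v\ge\rho H(v)$. Every frontier node satisfies $N_vH(v)\le\rho H(v)^2\le2\beta W(v)$. Also, $L\sum_{v\in U}H(v)\le LW/\rho=\beta W$. Thus
$$Nc_P(T)\le(2+4\beta+3\beta)W\le(1+8\beta)W.\qquad∎$$

### 5.2 Proof of Theorem 2

To avoid multiplying the losses, we bound the heights in $T_A$ directly by the cost of an optimal tree. In this subsection, $\lesssim$ hides factors that depend only on $\lambda h_{\max}$. We may assume that $T_A$ is not a single leaf.

Let $T^*$ attain $\mathrm{OPT}_S$. For a node $v$ of $T_A$, let $w(v)$ be the weighted sum of $c(T^*,x)$ over the sample objects in $v$. At the root its value is $w_0=2n\,\mathrm{OPT}_S$.

**Lemma 8.** *Every internal node of $T_A$ satisfies $c_v\le z_v\min\{4w(v)/\omega(v),\ \kappa\omega(v)\}$.*

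*Proof.* Some test separates two labeled objects of $v$, and it has $b\ge1/\omega(v)$. This gives the second bound.

For the first, walk down $T^*$ from its root, always taking the outcome that is heavier on $v$. Let $v^{(i)}$ consist of the objects of $v$ that agree with the first $i$ outcomes. Stop at the first $j$ at which $\omega(v^{(j)})\le\omega(v)/2$ or a leaf is reached. The objects of $v^{(j-1)}$ pay for all $j$ tests, so these tests cost at most $2w(v)/\omega(v)$ in total. By the greedy choice, it suffices to show that their values of $z$ at $v$ sum to at least $1/2$.

If $\omega(v^{(j)})\le\omega(v)/2$, their values of $b$ already do. Otherwise $v^{(j)}$ lies in a leaf of $T^*$, so $f(v^{(j)})=0$ for some $f\in\{\alpha,\pi\}$. Let $v_i$ be the heavier child of $v$ under the $i$-th test. Every object or pair missing from $v^{(j)}$ is missing from some $v_i$, so $\sum_i(1-f(v_i)/f(v))\ge1$. The $i$-th test has $e\ge\frac12(1-f(v_i)/f(v))$, which completes the proof. ∎

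**Lemma 9.** *Along any path of $T_A$, we have $\sum z_v\lesssim\ln n$. Moreover, consider consecutive internal nodes of a path with weights in $(k/2,k]$, and let $0<r\le k$. After discarding at most $2r$ of these nodes, the rest satisfy $\sum z_v\lesssim1+\ln(k/r)$.*

*Proof.* Let $v'$ follow $v$ on the path, taking either child at the last node, and write $\nabla f=1-f(v')/f(v)$. Let $\mu(v)$ count the labeled objects outside a largest class of $v$. It does not increase along the path.

Removing an object of the largest class destroys at most $\mu(v)$ of the pairs counted by $\pi$. At most $\mu(v)-\mu(v')$ other labeled objects are removed, and each destroys at most $a(v)$ pairs. Since $\pi(v)\ge a(v)\mu(v)/2$, we get $\nabla\pi\le2\nabla a+2\nabla\mu$. We also have $\nabla a\le\nabla\alpha$, $b\le\nabla\omega$ and $e\le\nabla\omega+\nabla\alpha+\nabla\pi$. Therefore
$$z_v\le2\nabla\omega+3\nabla\alpha+2\nabla\mu+\lambda g,\qquad g\le h(v)-h(v')+h_{\max}\nabla\alpha.\tag{1}$$

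If a non-increasing $f$ lies in $[r,k]$ on a run of nodes, then $\sum\nabla f\le1+\ln(k/r)$ over that run. To see this, bound the last term by $1$ and the others by $\ln(f(v)/f(v'))$. At internal nodes, $\omega$, $\alpha$ and $\mu$ lie in $[1,2n]$, so (1) gives the first claim.

For the second claim, discard $v$ if $f(v')<f(v)\le r$ for some $f\in\{\alpha,\mu\}$. Both functions take integer values, so at most $2r$ nodes are discarded. For each $f$, the nodes with $f>r$ form a prefix, on which $\sum\nabla f\le1+\ln(k/r)$. Later retained nodes have $\nabla f=0$.

On the prefix where $\alpha>r$, the bound on $g$ telescopes to at most $h_{\max}(2+\ln(k/r))$. Later retained nodes send all their labeled objects to $v'$, so they have $g=0$. Finally, $\sum\nabla\omega\le1+\ln2$. ∎

The next bound has no factor $\ln n$.

**Lemma 10.** *Every node of $T_A$ satisfies $H(v)\lesssim\sqrt{\kappa w(v)}$.*

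*Proof.* Let $v$ be internal and put $k_0=\sqrt{8w(v)/\kappa}$. Divide the internal nodes of a path from $v$ into segments with weights in $(k/2,k]$, where $k=2^ik_0$ and $i\in\mathbb Z$. Put $r=2^{-|i|}k_0$. By Lemma 8, a node $u$ of segment $i$ has
$$c_u\le z_u\min\{8w(v)/k,\ \kappa k\}=z_u\kappa r.$$
Apply Lemma 9 and charge $\kappa$ for each discarded node. The segment costs $\lesssim\kappa k_02^{-|i|}(1+|i|)$. The sum over $i$ is $\lesssim\kappa k_0$. ∎

**Lemma 11.** *For $M>0$, let $U$ be the top of $T_A$ defined by $\omega(v)^2\ge Mw(v)$. Then*
$$\sum_{v\in U}\sqrt{w(v)}\lesssim\frac{\ln(2+M)}{\sqrt M}\,w_0.$$

*Proof.* Assume that $U$ is non-empty, and partition it into phases, starting at the root. The phase started at $v$ consists of $v$ and its descendants in $U$ of weight greater than $\omega(v)/2$. These nodes form a path. Their remaining children in $U$ are the *successors* of $v$, and each successor starts a new phase.

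For a phase started at $v$, write $w=w(v)$, $k=\omega(v)$ and $y=\sqrt w/k\le M^{-1/2}$. By Lemma 8, each node of the phase has $z\ge k/(8w)$. Lemma 9 with $r=\min\{k,w/k\}$ then shows that the phase has $\lesssim(w/k)\ln(2+y^{-2})$ nodes. Its contribution to the sum is thus
$$\lesssim wy\ln(2+y^{-2})\lesssim M^{-1/4}\ln(2+M)\,\phi(v),\qquad\text{where }\phi(v)=w\sqrt y=\frac{w^{5/4}}{k^{1/2}}.\tag{2}$$
For the second inequality, write $y=tM^{-1/2}$ with $t\le1$, and use $\ln(2+y^{-2})\le\ln(2+M)+2\ln(1/t)$.

It remains to bound $\Phi$, the sum of $\phi$ over all phase starts. The successors $v_i$ of $v$ are disjoint, and each has weight at most $k/2$. Put $w'=\sum_iw(v_i)\le w$. By Hölder's inequality and the convexity of $t^{5/4}$,
$$\sum_i\phi(v_i)\ge\Big(\frac2k\Big)^{1/4}\sum_i\frac{w(v_i)^{5/4}}{\omega(v_i)^{1/4}}\ge2^{1/4}\frac{w'^{\,5/4}}{k^{1/2}}\ge2^{1/4}\Big(\phi(v)-\tfrac54M^{-1/4}(w-w')\Big).$$
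Sum this over all phases. The differences $w-w'$ telescope to $w_0$, so $\Phi\ge2^{1/4}(\Phi-\frac54M^{-1/4}w_0)$. Hence $\Phi\le8M^{-1/4}w_0$, and (2) gives the claim. ∎

*Proof of Theorem 2.* Apply Lemma 6 with $\varepsilon=1$ to the top of Lemma 11, and multiply by $n/N$. Since $(n/N)N_v\le\omega(v)$,
$$n\,c_P(T_A)\le2\sum_{v\in U}\omega(v)c_v+2\sum_{v\in F}\omega(v)H(v)+3L'\sum_{v\in U}H(v).$$

By Lemma 8, the first sum is at most $4\sum_vw(v)z_v$. Expanding $w(v)$ over objects and applying Lemma 9 to the path of each object shows that this is $\lesssim w_0\ln n$.

A frontier node is either a leaf or has $\omega(v)<\sqrt{Mw(v)}$. By Lemma 10, the second sum is $\lesssim\sqrt{\kappa M}\,w_0$.

By Lemmas 10 and 11, the last term is $\lesssim L'\sqrt{\kappa/M}\,\ln(2+M)\,w_0$. Choose $M=L'\ln(2+L')$. Then $\ln(2+M)\le2\ln(2+L')$, so this term is also $\lesssim\sqrt{\kappa M}\,w_0$. Substituting $w_0=2n\,\mathrm{OPT}_S$ proves the theorem. ∎

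### 5.3 Proof of Theorem 4(a)

The learner returns a single leaf if the labeled objects are homogeneous. This handles $\mathrm{OPT}_P=0$, so we assume $\mathrm{OPT}_P\ge1$.

**Holding out data.** Split the sample by index into three parts, each of size at least $N/5$. For each part $Y=(y_1,\dots,y_q)$, let $X$ consist of the labeled objects outside $Y$. We build a tree whose leaves are homogeneous on $X$, and we run the three resulting trees one after another. Any two labeled objects avoid a common part, so the combined tree is feasible. It therefore suffices to bound the cost of one tree, for which $X$ and $Y$ are independent.

**Learning at each scale.** For $v\subseteq\Omega$, let $\eta(v)$ be the least height of a tree whose leaves are homogeneous on $X\cap v$. This function is monotone under inclusion. Let $B=16+\lceil K^{1/4}\rceil$. For $\tau\in\{1,2,4,\dots\}$, say that a tree $G$ *serves* $x$ at scale $\tau$ if $c(G,x)\le\tau/B$ and the leaf of $x$ has $\eta\le\tau$.

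Fix $\tau<\eta(\Omega)$, and consider all trees $G$ with $|G|\ge1$ internal nodes that repeat no test on a path. Give $G$ the weight $(8m)^{-|G|}$. These weights sum to at most $1$, because at most $(4m)^u$ trees have $u$ internal nodes. Process $y_1,\dots,y_q$ in order, dividing by $B$ the weight of each tree that fails to serve the current object. Let $Q_t$ be the normalized weights just before $y_t$, and let $Q^\tau=Q_t$ for a uniformly random $t$.

Call $x$ *bad* for a distribution over trees if a random tree from it serves $x$ with probability less than $B^{-1/2}$. Whenever $y_t$ is bad for $Q_t$, the total weight is multiplied by at most $B^{-1/2}+B^{-1}\le B^{-1/4}$. So if $G$ fails to serve $j$ objects of $Y$, the number of such steps is at most $4j+4|G|\ln(8m)/\ln B$. Given $X$, the object $y_t$ is independent of $Q_t$. Thus, for a fresh $x\sim P$ and any $G$ that does not depend on $Y$,
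$$\Pr[x\text{ is bad for }Q^\tau\mid X]\le4P(G\text{ does not serve }x)+\frac{4|G|\ln(8m)}{q\ln B}.\tag{3}$$
This also holds when $|G|=0$, since that tree serves no object.

**The tree.** Go through the scales $\tau=1,2,4,\dots$. If $\tau<\eta(\Omega)$, run $B$ independent draws from $Q^\tau$, stopping each before its cost exceeds $\tau/B$. Then, if the current node has $\eta\le\tau$, finish with a tree of least height. An object that finishes at scale $\tau$ pays at most $3\tau$.

Condition on the distributions $Q^\tau$. At a scale where $x$ is not bad, all draws fail to serve it with probability at most $e^{-\sqrt B}\le1/4$, independently across scales. Consider the last bad scale up to $2^i$, if there is one. It follows that $x$ continues beyond scale $2^i<\eta(\Omega)$ with probability at most
$$4^{-(i+1)}+\sum_{j\le i}4^{-(i-j)}\,\mathbf 1[x\text{ is bad for }Q^{2^j}].$$
Multiplying by $2^i$ and summing over $i$ bounds the expected cost, given $X$, by
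$$5+6\sum_{\tau<\eta(\Omega)}\tau\Pr[x\text{ is bad for }Q^\tau\mid X].\tag{4}$$

**Comparison with the optimum.** Let $T^P$ attain $\mathrm{OPT}_P$; we may assume it repeats no test on a path. For a node $v$ of $T^P$, let $W(v)$ be the cost that the objects of $X$ pay from $v$ downward. Let $\bar w(v)=n\sum_uP(u)c_u$, where $u$ ranges over the internal nodes of the subtree of $v$. Then $\mathbb E\,W(v)\le\bar w(v)$.

Contract the tests in this subtree that do not split the objects of $X$ reaching them. If $X\cap v$ is non-empty, no leaf of the result is empty. Lemma 7 and Jensen's inequality give
$$\eta(v)\le\min\{W(v),\sqrt{2\kappa W(v)}\},\qquad\mathbb E\,\eta(v)\le\sqrt{2\kappa\bar w(v)}.\tag{5}$$

Put $M=n\ln(8m)/(q\ln B)$. Let $U$ be the top of $T^P$ defined by $nP(v)\ge\sqrt{M\bar w(v)}$, with frontier $F$. In (3), use the tree with internal nodes $\{v\in U:\eta(v)>\tau\}$. If it fails to serve $x$, then either $Bc(T^P,x)>\tau$ or the node of $F$ containing $x$ has $\eta>\tau$. The scales below any number $t$ sum to at most $2t$, so the sum in (4) is at most
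$$8B\,\mathrm{OPT}_P+8\sum_{v\in F}P(v)\eta(v)+\frac{8M}n\sum_{v\in U}\eta(v).$$
By (5) and the definition of $U$,
$$\mathbb E\sum_{v\in F}P(v)\eta(v)\le\sqrt{2\kappa M}\sum_{v\in F}\frac{\bar w(v)}n,\qquad\frac Mn\,\mathbb E\sum_{v\in U}\eta(v)\le\sqrt{2\kappa M}\sum_{v\in U}P(v).$$
Both right-hand sides are at most $\sqrt{2\kappa M}\,\mathrm{OPT}_P$. Since $\kappa M\le20K/\ln B$, the ratio is
$$O\big(B+\sqrt{K/\ln B}\big)=O\big(1+\sqrt{K/\ln(2+K)}\big).$$

If one of the other two terms of $R^*$ is smaller, return instead a tree of least height that is homogeneous on the whole labeled sample. By (5), applied to that sample, its expected height is at most $\min\{n,\sqrt{2\kappa n}\}\,\mathrm{OPT}_P$. ∎

### 5.4 Proof of Theorem 4(b)

If $R^*<128$, two equally likely objects of different classes and one test suffice. Otherwise set
$$R=\Big\lfloor\frac{R^*}{64}\Big\rfloor,\quad k=\Big\lfloor\frac n{8R}\Big\rfloor,\quad j=\Big\lceil\frac{\kappa k}R\Big\rceil,\quad V=\Big\lceil\frac{32NR^2}{\kappa n}\Big\rceil,\quad B=16R.$$
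The definition of $R^*$ gives $2\le R\le n/64$, $16R^2\le\kappa n$ and $64R^2\ln B\le K$. Consequently $k\ge n/(16R)$, $j\le2\kappa k/R$ and $jV\ge2N$. The assumption on $\theta$ gives $\sigma\le n/(4R)$.

**The instance.** There are $k$ negative objects, a positive object $o$, and $jV$ groups of $B$ further positive objects each. The groups are arranged in $j$ blocks of $V$ groups. The tests are of two kinds.

- The indicator of each negative object is a test of cost $\kappa$.
- For each block and each choice of one object from each of its groups, the indicator of the chosen set is a test of cost $1$.

The number of tests is
$$k+jB^V\le(\kappa n)^2\exp\Big(\frac{32NR^2\ln B}{\kappa n}\Big)\le(\kappa n)^2\sqrt m\le m.$$

Choose one *active* object in each group, uniformly and independently. The distribution $P$ puts mass $1/(2R)$ on $o$ and mass $1/(2Rk)$ on each negative object. It spreads the rest, which is at least $1/2$, evenly over the active objects. A tree can remove all active objects with $j$ cheap tests and then apply the expensive ones. Hence
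$$\mathrm{OPT}_P\le j+\kappa k/R\le3\kappa k/R.$$

**The path of $o$ is expensive.** Each negative object is absent from the labeled sample with probability at most $e^{-4}$. So at least $k/2$ of them appear, except with probability $2e^{-4}$. By the Chernoff bound, $o$ appears in the labeled sample more than $n/(4R)\ge\sigma$ times, except with probability $e^{-4}$. When both events hold, the leaf of $o$ in a feasible tree must be homogeneous. Its path then costs at least $\kappa k/2$.

**Unseen objects follow that path.** Consider the tests on the path of $o$ that start before cost $\kappa k/2$ is reached. There are at most $\kappa k$ of them, so they separate at most $\kappa kV$ group objects from $o$.

Condition on the sample and on the learner's randomness. At least $jV/2$ groups are unsampled, and the active object of each is still uniform in its group. The expected number of these active objects that are separated from $o$ is at most $\kappa kV/B\le jV/16$. By Markov's inequality, with probability at least $3/4$ the number is at most $jV/4$. In that case active objects of total mass at least $1/8$ follow $o$ through all these tests.

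Thus, with probability at least $3/4-3e^{-4}>2/3$,
$$c_P(T)\ge\frac{\kappa k}{16}\ge\frac R{48}\,\mathrm{OPT}_P.$$
By averaging, some fixed choice of active objects has the same property. ∎

**Remark 1.** *Theorem 1 is tight for $s=1$.* Let $N=n$, $m\ge(\kappa n)^4$ and $128^2\le\kappa\ln m\le\min\{\kappa n,n^2\}$. Use the same instance with $B=2$ and $R=\lfloor\sqrt{\kappa\ln m}/64\rfloor$. It has at most $\kappa n2^V\le m$ tests.

For each block that contains a sample object, apply the test that chooses the active object in sampled groups and the inactive object elsewhere. Then test for each sampled negative object. With probability at least $2/3$, the sample contains $o$ and at least $k/2$ distinct negative objects, and at most a fraction $4/R$ of it lies outside the groups. In that case no leaf is empty and $\hat c(T)\le6\kappa k/R$. The unsampled active objects have mass at least $1/4$, so $c_P(T)\ge\kappa k/8$. The ratio is $\Omega(\sqrt{\kappa\log m})$.

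## 6 Conclusion

We determined how far the expected cost of a decision tree can overfit. The logarithmic guarantee of regularized impurity reduction survives on unseen objects when costs are comparable and tests are polynomially many. When costs vary widely, no learner that fits its training data can keep the guarantee unless it sees more objects, and unlabeled ones suffice. Two questions remain open: whether the factor $\ln(2+L')$ in Theorem 2 is necessary, and whether a polynomial-time learner can attain the ratio $O(\log n+R^*)$.
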